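\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Zero Mode of the Annealed Bray--Moore Solution\\ at the Band Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the zero mode that supersymmetry breaking produces in the Thouless--Anderson--Palmer (TAP) Hessian of the Sherrington--Kirkpatrick model, as the continuous band of eigenvalues comes down to zero. We consider the annealed count of the solutions that satisfy Plefka's condition strictly and have order parameters near the replica symmetric ones. We work near an arbitrary point of the de Almeida--Thouless line, or of its analogue for solutions weighted by $e^{-nF}$, $0\le n<1$. We prove that the Bray--Moore solution is born continuously there, with a gain in complexity cubic in the replicon eigenvalue. If the thermodynamic limit is taken first, its zero mode does not become the eigenvector of the band edge. It spreads over the bottom of the band with an explicit universal profile. Moreover, the mean square projection of the magnetization on a soft mode of the band is inversely proportional to the eigenvalue, with a constant that we compute.
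\end{abstract}

\section{Introduction}

The number of solutions of the TAP equations \cite{TAP} of the Sherrington--Kirkpatrick (SK) model was computed by Bray and Moore (BM) \cite{BM} on a saddle point that breaks a supersymmetry (SUSY) of the problem \cite{K,CGPM}. The Hessian $A$ of a solution is a matrix $B$ with a continuous band of positive eigenvalues, minus a projector on the magnetization vector $m$. Aspelmeier, Bray and Moore \cite{ABM} found numerically that the projector creates an isolated eigenvalue at zero. Parisi and Rizzo \cite{PR} explained why: this eigenvalue is proportional to a $2\times2$ fermionic determinant, which vanishes when SUSY is broken.

The last part of \cite{PR} considers what happens when the band reaches zero as well. From the case of a matrix $B$ with one small eigenvalue, it is argued that the zero mode becomes the lowest eigenvector of $B$, and that this vector is orthogonal to $m$. A band, however, has many small eigenvalues. We therefore ask: \emph{as the gap closes, how are the zero mode and the magnetization distributed among the soft modes of the band?}

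To answer we first need a family of BM solutions whose gap closes. We construct it on the unstable side of the de Almeida--Thouless (AT) line \cite{AT}, and of the corresponding surface for solutions weighted by $e^{-nF}$ with $0\le n<1$. In zero field this surface is Kondor's line \cite{Kon}, which has points at every $\beta>1$.

Let us outline the results, taking $n=0$ for simplicity. They involve the averages $w_1=\av{(1-m^2)^3}$ and $w_2=2\av{m^2(1-m^2)^2}$ on the AT line, and the replicon eigenvalue $x_*<0$ just beyond it. Section \ref{sec:setup} defines the count. In section \ref{sec:res} we show that the resolvent of $A$ in the direction of $m$ is given at every energy by a deformation of the fermionic determinant of \cite{PR}. In section \ref{sec:action} we show that the derivative of the action is proportional to the product of this determinant and the SUSY-breaking order parameter. In section \ref{sec:birth} we deduce that a BM solution branches off continuously, with complexity
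\[
\Sigma\sim\frac{|x_*|^3}{6\beta^6(2w_1-3w_2)^2}.
\]
This needs $3w_2<2w_1$, which we prove on the whole line.

Section \ref{sec:vec} answers the question. Let $\eps$ be the eigenvalue in units of the lower band edge. The zero mode has vanishing overlap with the lowest eigenvector of $B$, and as the gap closes its weight on the band tends to
\[
\frac2\pi\,\frac{\sqrt{\eps-1}}{\eps^2}\,d\eps,\qquad \eps>1 .
\]
It does become orthogonal to $m$, as predicted in \cite{PR}, and we find the rate. The soft modes of the band, on the other hand, are far more aligned with $m$ than with a random vector of the same length. If $E_k$ and $e_k$ are the eigenvalues and unit eigenvectors of $A$, then on average over any fixed window of $\eps>1$ they obey the equipartition law
\[
E_k\,(m\cdot e_k)^2\simeq \frac{w_1}{2w_2}.
\]

The closest earlier work is the following. Crisanti, Leuzzi and Rizzo \cite{CLR} found numerically that in the Ising $p$-spin model the SUSY and non-SUSY saddle points cross where the replicon vanishes, and showed that the Hessian of the action is degenerate there. A similar crossing occurs in spherical models \cite{AGC}. M\"uller, Leuzzi and Crisanti \cite{MLC} related the SUSY-breaking order parameters to the angle between the zero mode and $m$. The shape of the band goes back to \cite{BM79,Ple}, and the ratio $w_2/w_1$ is familiar from critical dynamics \cite{SZ}. On the rigorous side, Fan, Mei and Montanari \cite{FMM} proved that the BM functional bounds the annealed complexity from above, and we follow their use of the Kac--Rice formula. Counts and Hessian spectra for the generalized TAP free energy are studied in \cite{Bou,Pei}. We know of no earlier proof of the branching and no earlier derivation of the two laws above.

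Our results are annealed. They are also local, in that we count solutions in a fixed neighborhood of the replica symmetric order parameters. We do not claim that these dominate the total count, and we do not treat the equilibrium states of the phase with broken replica symmetry.

\section{Complexity near a Marginal Point}
\label{sec:setup}

Let $J$ be symmetric, with independent centered Gaussian entries of variance $(1+\delta_{ij})/N$ for $i\le j$. As in \cite{FMM} we keep the diagonal. For $m\in(-1,1)^N$ put $y_i=\tanh^{-1}m_i$ and $s_i=1-m_i^2$. We regard $m$ and $s$ as functions of $y$. Brackets denote an average over a law of $y$, which may be the empirical law of the $y_i$. The TAP free energy, multiplied by $\beta$, is
\[
F(m)=-\frac\beta2\,m\cdot Jm+\sum_i\big[(y_i-h)m_i-\log2\cosh y_i\big]-\frac{N\beta^2}4(1-q)^2,
\]
where $q=\av{m^2}$. The TAP equations and the Hessian are
\begin{gather}
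\beta Jm=y-h+\beta^2(1-q)m,\label{tap}\\
A=B-\frac{2\beta^2}Nmm^T,\qquad B=D-\beta J,\qquad D=\diag\big(s_i^{-1}+\beta^2(1-q)\big).\nonumber
\end{gather}
Each solution has weight $e^{-nF}$, so that $n=-u$ in the notation of \cite{PR}. The parameters are $p=(\beta,h,n)$, with $h\ge0$ and $0\le n<1$. We write $\sigma^2=\beta^2q$. Besides $q$, we attach to a law of $y$ Plefka's parameter $x$ and an order parameter $t$:
\begin{equation}
x=1-\beta^2\av{s^2},\qquad 2qt=\av{(y-h)m}-\sigma^2(1-q+nq).\label{xt}
\end{equation}

Let $\gamma_{\sigma^2}$ be the centered Gaussian density of variance $\sigma^2$. After a change of variables the BM action reads
\begin{align}
\Phi(q,\tau,C)={}&\log\int\gamma_{\sigma^2}(y-h-\tau m)\,(2\cosh y)^n e^{Cm^2/2}\,dy-\frac{Cq}2-\frac{\tau^2}{2\beta^2}\nonumber\\
&-\tau(1-q+nq)+\frac{n\beta^2}4(1-q)^2-\frac{n^2\beta^2}4q^2.\label{Phi}
\end{align}
Let $\rho_{q,\tau,C}$ be the normalized integrand. At a stationary point of $\Phi$ this law has order parameters $q$ and $t=\tau$. The SUSY stationary points are those with $\tau=C=0$. Put $\pi_q=\rho_{q,0,0}$ and $P(q)=\Phi(q,0,0)$. The function $P$ is the replica symmetric action for $n$ replicas, and $P=0$ if $n=0$.

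We call $(p_0,q_0)$, with $0<q_0<1$, a \emph{marginal point} if $\av{m^2}=q_0$ and $x=0$ under $\pi_{q_0}$. This forces $\beta>1$. For $n=0$ the marginal points form the AT line. Fix one of them and define there
\begin{gather*}
w_1=\av{s^3},\qquad w_2=2\av{m^2s^2},\qquad\lambda=w_2/w_1,\\
\Gamma=\beta^2w_1(2\lambda-n),\qquad g=4-n-n^2-(6-4n)\lambda .
\end{gather*}
We shall see that $\Gamma,g>0$. We shall also see that for $p$ near $p_0$ the equation $\av{m^2}_{\pi_q}=q$ has a unique solution $q_*$ near $q_0$. The replicon eigenvalue is $x_*=x(\pi_{q_*})$. The symbol $\sim$ refers to $p\to p_0$.

Fix a sufficiently small open disc $U$ centered at $(q_0,0)$, and let $\xi>0$. Call $m$ \emph{admissible} if its empirical law has $(q,t)\in U$ and $x>\xi$. Our count is
\[
Z=\sum_{m\text{ admissible},\ \nabla F(m)=0}e^{-nF(m)} .
\]
A property holds for \emph{typical} solutions if, for some $c>0$ and all large $N$, the solutions that violate it contribute at most $e^{-cN}\E Z$ to $\E Z$. A quantity tends to a limit for typical solutions if it is typically within any given distance of that limit.

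\begin{theorem}\label{th1}
Let $p$ be close enough to $p_0$, with $x_*\ne0$. There is a law $\rho_p$, with Plefka parameter $x_p>0$, such that for $0<\xi<x_p$ the limit $\Sigma=\lim N^{-1}\log\E Z$ exists and the empirical law of typical solutions tends weakly to $\rho_p$.

(a) If $x_*>0$, then $\rho_p=\pi_{q_*}$ and $\Sigma=P(q_*)$.

(b) If $x_*<0$, then $\rho_p=\rho_{q,t,C}$ for a non-SUSY stationary point $(q,t,C)$ of $\Phi$, and
\begin{gather*}
t\sim\frac{(1-n)(2-n)}{\beta^2w_1g}\,|x_*|,\qquad x_p\sim\frac{(1-n)(2\lambda-n)}g\,|x_*|,\\
\Sigma-P(q_*)\sim\frac{(1-n)(2-n)^3}{12\,\beta^6w_1^2g^2}\,|x_*|^3 .
\end{gather*}
\end{theorem}

The proof occupies the next three sections. The letters $c$ and $K$ denote positive constants independent of $N$.

\section{The Resolvent and the Fermionic Determinant}
\label{sec:res}

In this section we fix an admissible $m$ and condition $J$ on (\ref{tap}). We write $\mathbb P_m$ and $\E_m$ for the conditional law and mean. Let $\hat m=m/|m|$, let $A_\perp$ be the compression of $A$ to $m^\perp$, and put
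\[
\Theta(E)=\frac1{\hat m^T(A-E)^{-1}\hat m}.
\]

Consider a law of $y$ with $x>0$. Put $r_\eta=s/(1+\eta s)$ and
\begin{equation}
\mathcal E(\eta)=\beta^2\av{s-r_\eta}-\eta=-x\eta-\beta^2\eta^2\Big\langle\frac{s^3}{1+\eta s}\Big\rangle.\label{calE}
\end{equation}
This function is strictly concave on $[-1/2,\infty)$. Let $E_b$ be its maximum there, attained at $\eta_b<0$. The choice $\eta=-x/(4\beta^2)$ gives $E_b\ge x^2/(8\beta^2)$. For $\im E>\beta$ the map $\eta\mapsto\beta^2\av{s-r_\eta}-E$ is a contraction of $\{\im\eta\le-\im E\}$. Its fixed point $\eta(E)$ solves $\mathcal E(\eta)=E$, which is Pastur's equation \cite{Pas}.

With $z=(y-h-tm)/\sigma^2$, define
\begin{gather*}
a_1=\beta^2\av{zm\,r_\eta},\qquad a_2=\beta^2\av{m^2r_\eta},\qquad a_3=\beta^2\av{(z^2-\sigma^{-2})r_\eta},\\
M(\eta)=\begin{pmatrix}1-a_1&-a_2\\-(2-n+a_3)&1-a_1\end{pmatrix},\qquad\Delta(\eta)=\frac{\det M(\eta)}{a_2}.
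\end{gather*}
Up to conventions, $M(0)$ is the fermionic Hessian of \cite{PR}. The last statement of the next lemma extends to all energies a formula derived at $E=0$ in \cite{ABM,PR}.

\begin{lemma}\label{lres}
Let $\im E>\beta$ and $\delta>0$. For large $N$ and every admissible $m$, the following hold with $\mathbb P_m$-probability at least $1-e^{-cN}$:
\[
\lambda_{\min}(A_\perp)\ge E_b-\delta,\qquad \big|N^{-1}\tr(A_\perp-E)^{-1}-\av{r_{\eta(E)}}\big|\le\delta,
\]
and, provided $\av{m^2s^2}\ge\delta$,
\[
\big|\Theta(E)-\sigma^2\Delta(\eta(E))\big|\le\delta .
\]
All averages here are empirical.
\end{lemma}

\begin{proof}
The compression $W$ of $J$ to $m^\perp$ is independent of $Jm$. We may thus take an unconditioned copy $J'$ of $J$ with the same compression. Then $A_\perp$ is the compression of $H=D-\beta J'$.

On the unit sphere the increments of $u^TJ'u$ have variance at most that of the increments of $2\mathsf g\cdot u/\sqrt N$, where $\mathsf g$ is a standard Gaussian vector. Take $\eta=\eta_b$ and write $D=\diag(1/r_\eta)+\beta^2(1-q)-\eta$. The Sudakov--Fernique inequality gives
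\[
\E\lambda_{\min}(H)\ge\beta^2(1-q)-\eta+\E\min_{u\in\mathbb R^N}\sum_i\Big(\frac{u_i^2}{r_{\eta,i}}-\frac{2\beta\mathsf g_iu_i}{\sqrt N}\Big)=E_b .
\]
Gaussian concentration yields the first claim, for $H$ and hence for $A_\perp$.

Next put $R=(A_\perp-E)^{-1}$, $\chi=N^{-1}\E_m\tr R$, $\eta=\beta^2(1-q-\chi)-E$ and $r=r_\eta$. Then $|r_i|\le Ks_i$ and $\im r_i\ge cs_i^2$. Let $\Lambda$ be the compression of $\diag(1/r)$ to $m^\perp$. Its inverse has norm at most $1/\im E$. Extended by zero on $m$, it equals
\begin{equation}
\Lambda^{-1}=\diag(r)-\frac{(rm)(rm)^T}{N\av{m^2r}}.\label{Linv}
\end{equation}
We have $A_\perp-E=\Lambda-V$ with $V=\beta W-\beta^2\chi$. Gaussian integration by parts gives
\begin{equation}
\E_m[RV]=\beta^2\,\E_m\big[R\,(N^{-1}\tr R-\chi+N^{-1}R)\big].\label{ibp}
\end{equation}
As a function of standard Gaussians, $N^{-1}\tr R$ is $K/N$-Lipschitz. So it concentrates, and (\ref{ibp}) has norm $O(1/N)$. Taking the trace of $R=\Lambda^{-1}+RV\Lambda^{-1}$ gives $\chi=\av r+O(1/N)$. By the contraction property $\eta=\eta(E)+O(1/N)$, and the second claim follows.

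For the last claim put $k=y-h-tm$ and $b=m/r-k$, componentwise. By (\ref{tap}),
\[
Am=b-(\eta+t+2\sigma^2)m .
\]
The vector $b$ may be very large, but by (\ref{Linv}) the vector $u=\Lambda^{-1}b$ has bounded entries. Since $\Lambda R\Lambda=\Lambda+\Lambda RV$, the Schur complement formula gives
\[
q\,\Theta(E)=\av{mb}-(E+\eta+t+2\sigma^2)q-\frac{b^T\Lambda^{-1}b+Q}N,\qquad Q=u^T\Lambda RVu .
\]
Now $\Lambda R=1+VR$, so (\ref{ibp}) gives $\E_mQ=O(1)$. Also $Q/N=u^T(V+VRV)u/N$ is bounded by $K(1+\|W\|)^2$, and it is $K$-Lipschitz in operator norm on $\{\|W\|\le3\}$. This set has probability at least $1-e^{-cN}$. Hence $|Q|/N$ exceeds any given positive number only with exponentially small probability.

In the remaining terms $\av{m^2/r}$ cancels:
\[
\av{mb}-\frac{b^T\Lambda^{-1}b}N=\av{km}-\av{k^2r}+\frac{(q-\av{kmr})^2}{\av{m^2r}} .
\]
By (\ref{xt}), $\av{km}=qt+\sigma^2(1-q+nq)$. Moreover $E+\eta=\beta^2(1-q-\av r)+O(1/N)$ and $k=\sigma^2z$. Substituting, we obtain
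\[
q\,\Theta(E)=q\sigma^2\Big[\frac{(1-a_1)^2}{a_2}-(2-n)-a_3\Big]-\frac QN+O(1/N).\qedhere
\]
\end{proof}

We shall use a standard fact about Pick functions, that is, analytic maps $f$ of the upper half plane to itself. The measure of $f$ is the weak limit $\pi^{-1}\im f(E+i0)\,dE$.

\medskip\noindent(P) \emph{Suppose that Pick functions with measures supported in $[a,\infty)$ converge on a set with an accumulation point in $\mathbb C\setminus[a,\infty)$. Then they converge locally uniformly on $\mathbb C\setminus[a,\infty)$, and their measures converge vaguely.}
\medskip

Let $\rho$ be one of the laws $\rho_{q,\tau,C}$, with $x(\rho)>0$. Call a sequence of solutions $(m,J)$, with $N\to\infty$, \emph{regular} for $\rho$ if the empirical law tends to $\rho$, if $t(m)\to t(\rho)$, and if the errors in Lemma \ref{lres} tend to zero for all $E\in i\mathbb Q$ with $\im E>\beta$. Along such a sequence (P) gives
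\begin{equation}
\frac1N\tr(A_\perp-E)^{-1}\to1-q-\frac{E+\eta(E)}{\beta^2},\qquad\Theta(E)\to\sigma^2\Delta(\eta(E)),\label{lim}
\end{equation}
locally uniformly on $\mathbb C\setminus[E_b,\infty)$. The right sides are computed with $\rho$, and $\eta(E)$ is continued analytically. For real $E<E_b$ it is the root of $\mathcal E(\eta)=E$ that exceeds $\eta_b$. Indeed it tends to $+\infty$ as $E\to-\infty$, and it cannot reach $\eta_b$ while $E<E_b$. In particular $\eta(0)=0$.

By a diagonal argument, a limit valid along every regular sequence holds within any tolerance once $N$ is large and finitely many of the defining conditions hold accurately enough.

\begin{lemma}\label{ldet}
Let $\mathcal D(m)=e^{N\beta^2(1-q)^2/2}/\prod_is_i$. Uniformly in admissible $m$, we have $\E_m(\det A)^2\le\mathcal D(m)^2e^{o(N)}$. For each $\delta>0$ we also have, uniformly,
\[
\mathbb P_m\big(\lambda_{\min}(A)\ge\delta,\ \det A<\mathcal D(m)e^{-\delta N}\big)\to0 .
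\]
\end{lemma}

\begin{proof}
It suffices to treat sequences along which the empirical law of $s$ converges on $[0,1]$. Let $\zeta=\xi^2/(16\beta^2)$. With probability tending to one, $H\ge\zeta$ and $\|J'\|\le3$. On this event
\[
\frac1N\log\frac{\det H}{\det D}=\int_{-\infty}^0\frac1N\tr\big[(D-E)^{-1}-(H-E)^{-1}\big]\,dE ,
\]
and the integrand is at most $3\beta/(\zeta-E)^2$ in modulus. By interlacing, Lemma \ref{lres} and (P), it tends in probability to $\av{(d-E)^{-1}}-\av{r_{\eta(E)}}$, where $d=s^{-1}+\beta^2(1-q)$. Since $\mathcal E'(\eta)=\beta^2\av{r_\eta^2}-1$, the primitive of this limit that vanishes at $-\infty$ is
\[
\Big\langle\log\frac{s^{-1}+\eta(E)}{d-E}\Big\rangle+\frac{\beta^2}2\av{r_{\eta(E)}}^2 .
\]
Its value at $E=0$ shows that $\log\det H=\log\mathcal D(m)+o(N)$ in probability.

Let $\ell(E)=\log\max(|E|,\zeta)$. The variable $\tr\ell(H)$ is a $K$-Lipschitz function of standard Gaussians. It is therefore subgaussian on a scale of order one, with mean $\log\mathcal D(m)+o(N)$.

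The matrix $A-H$ has rank at most two. By (\ref{tap}) its norm is at most $K(1+\|J'\|+|y|/\sqrt N)$, and $|y|\le\sum_i(y_im_i+1)\le KN$ because $t$ is bounded. Lidskii's inequality now gives
\[
|\tr\ell(A)-\tr\ell(H)|\le K(\sqrt N+\|J'\|).
\]
The first claim follows from $\log|\det A|\le\tr\ell(A)$. For the second, note that if $H\ge\zeta$ then $A$ has at most one eigenvalue below $\zeta$. If also $A\ge\delta$, then $\log\det A\ge\tr\ell(A)-K$.
\end{proof}

\section{The Action and the Ward Identities}
\label{sec:action}

In this section we reduce $\E Z$ to a function of $(q,t)$ and compute its derivatives. We begin with identities for $\rho_{q,\tau,C}$, in which $z$ and $M$ are formed with $\tau$ in place of $t$. From now on $a_1,a_2,a_3$ are taken at $\eta=0$. Integration by parts gives
\begin{equation}
\av{z(1-\tau s)f}=\av{f'+nmf+Cmsf},\label{stein}
\end{equation}
where $m'=s$, $s'=-2ms$ and $z'=(1-\tau s)/\sigma^2$. The derivatives of (\ref{Phi}) are
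\begin{gather*}
2\Phi_C=\av{m^2}-q,\qquad\Phi_\tau=\av{zm}-\tau/\beta^2-(1-q+nq),\\
2\Phi_q=\beta^2\av{z^2-\sigma^{-2}}-C+2(1-n)\tau-n\beta^2(1-q+nq).
\end{gather*}
Using (\ref{stein}) with $f=m$ and $f=z$, we get
\begin{equation}
\begin{pmatrix}\beta^2\Phi_\tau+2\beta^2(1-n)\Phi_C\\2\Phi_q-n\beta^2\Phi_\tau\end{pmatrix}=-M(0)\begin{pmatrix}\tau\\C\end{pmatrix}.\label{ward}
\end{equation}
At a stationary point this is the argument of \cite{PR}: either $\tau=C=0$ or $\det M(0)=0$. We shall need it away from stationary points too.

At fixed $q$ the laws $\rho_{q,\tau,C}$ form an exponential family, with statistics $(y-h)m$ and $m^2$. By (\ref{stein}), $\pi_{q_0}$ has $t=0$. So for $(q,t)$ near $(q_0,0)$ and $p$ near $p_0$, exactly one member has order parameters $(q,t)$, and its $(\tau,C)$ depends analytically on $(p,q,t)$. Call it $\rho_{q,t}$. With $\mathrm{KL}$ the relative entropy, put
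\begin{equation}
S(q,t)=P(q)+\frac{t^2}{\beta^2}-\mathrm{KL}(\rho_{q,t}\,\|\,\pi_q)=\min_{\tau,C}\Big[\Phi(q,\tau,C)+\frac{(t-\tau)^2}{\beta^2}\Big].\label{S}
\end{equation}
The second form expresses $\mathrm{KL}$ as a Legendre transform. It shows that $S_t=2(t-\tau)/\beta^2$ and $S_q=\Phi_q$.

The field $\nabla F$ is smooth, Gaussian and nondegenerate at each $m\ne0$. The Kac--Rice formula \cite[Theorems 6.2, 6.4 and Proposition 6.5]{AW} then states that, for measurable $\varphi\ge0$,
\[
\E\sum_{m\neq0,\ \nabla F(m)=0}\varphi(m,J)=\int\E_m\big[|\det A|\,\varphi\big]\,\mathsf p_m\,dm ,
\]
where $\mathsf p_m$ is the density of $\nabla F(m)$ at zero. The vector $\beta Jm$ has covariance $\sigma^2(1+\hat m\hat m^T)$. Using (\ref{tap}) and (\ref{xt}) we find
\begin{gather*}
\mathsf p_m\,\mathcal D(m)\,dm=2^{-1/2}e^{N(2t+n\sigma^2)^2/(4\beta^2)}\prod_i\gamma_{\sigma^2}(y_i-h)\,dy_i,\\
-F/N=\av{\log2\cosh y}-q(2t+n\sigma^2)/2+\beta^2(1-q)^2/4 .
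\end{gather*}
Hence $e^{-nF}\mathsf p_m\mathcal D\,dm=2^{-1/2}e^{N(P(q)+t^2/\beta^2)}\prod_i\pi_q(y_i)\,dy_i$. The function $\log(\rho_{q,t}/\pi_q)$ is affine in the two statistics, so its empirical average equals $\mathrm{KL}(\rho_{q,t}\|\pi_q)$. For $\varphi$ supported on admissible $m$ we thus have the exact formula
\begin{equation}
\E\sum_{\nabla F(m)=0}e^{-nF}\varphi=\frac1{\sqrt2}\int e^{NS(q,t)}\,\frac{\E_m[|\det A|\,\varphi]}{\mathcal D(m)}\prod_i\rho_{q,t}(y_i)\,dy_i ,\label{KR}
\end{equation}
where $q=q(m)$ and $t=t(m)$.

\section{The Birth of the Bray--Moore Solution}
\label{sec:birth}

In this section we prove Theorem \ref{th1}. The nature of the transition is decided by two inequalities.

\begin{lemma}\label{lineq}
At every marginal point $n/2<\lambda<2/(3-n)$. Consequently $\lambda<1$, $\Gamma>0$ and $g>0$.
\end{lemma}

\begin{proof}
Under $\pi_{q_0}$, identity (\ref{stein}) with $f=ms$, $ms^2$ and $zs^2$ gives
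\begin{gather}
\av{zms}=\av{s^2}-(2-n)\av{m^2s},\label{zms}\\
\av{zms^2}=w_1-(4-n)w_2/2,\qquad\av{(z^2-\sigma^{-2})s^2}=-(4-n)\av{zms^2}.\nonumber
\end{gather}
It follows that
\begin{equation}
\Gamma=\beta^2\big\langle s^2\big[(z+(2-n)m)^2-\sigma^{-2}\big]\big\rangle.\label{Gam}
\end{equation}
Let $\phi=s(z+(2-n)m)$. By (\ref{zms}), $\av{m\phi}=\av{s^2}=\beta^{-2}$. Since $\phi$ is not proportional to $m$, the Cauchy--Schwarz inequality gives $\av{\phi^2}>\av{s^2}^2/q=\av{s^2}/\sigma^2$. Thus $\Gamma>0$, that is, $\lambda>n/2$.

Under $\pi_q$ the density of $|y|$ is proportional to $\gamma_{\sigma^2}(y)\cosh(\theta y)\cosh^ny$, with $\theta=h/\sigma^2$. We claim that $\theta<1$. Otherwise the ratio of this density to $\gamma_{\sigma^2}(y)\cosh y$ is nondecreasing on $y>0$. The function $m^2-\sigma^2s^2$ is increasing there, and
\[
\int(m^2-\sigma^2s^2)\cosh y\;\gamma_{\sigma^2}\,dy=\int\Big(\sinh y\tanh y-y\int_0^y\frac{dy'}{\cosh^3y'}\Big)\gamma_{\sigma^2}\,dy>0 .
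\]
The inequality holds because, for $y>0$, we have $y<\sinh y$ and the inner integral is less than $\tanh y$. Chebyshev's association inequality then gives $q>\sigma^2\av{s^2}$ under $\pi_q$. This says $x>0$, a contradiction.

So the density of $|y|$ is $\omega(y)\cosh^{1+n}y$ with $\omega$ strictly decreasing, and
\[
w_1-\frac{3-n}2w_2=\int_0^\infty\omega\,(m\cosh^{n-3}y)'\,dy=-\int_0^\infty\omega'\,m\cosh^{n-3}y\,dy>0 .
\]
This is $\lambda<2/(3-n)$. It implies $g>n(1-n)^2/(3-n)\ge0$.
\end{proof}

Case (b) of the theorem occurs for every $\beta>1$, both with $n=0$ and with $h=0$. To see this, move $(h,n)$ along the segment from $(0,0)$ to $(\beta^2,0)$, or to $(0,1)$. The function $\av{m^2}_{\pi_q}-q$ is positive for small $q>0$, uniformly on the segment, and negative at $q=1$. Its zero set therefore contains a connected set joining the two ends. At $(0,0)$ the Gaussian Poincar\'e inequality gives $x<0$. At the other end the argument just given yields $x>0$. So the set contains a marginal point that is a limit of points with $x_*<0$.

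\paragraph{The replica symmetric solution.} Since $\partial_{\sigma^2}\gamma_{\sigma^2}=\gamma_{\sigma^2}''/2$, we have
\[
\partial_q\av{m^2}_{\pi_q}=\beta^2\av{s^2}-\beta^2(1-n)\big[2\av{m^2s}+\tfrac n2\Var(m^2)\big].
\]
This is less than one at a marginal point. Hence $q_*$ exists, is locally unique, and is analytic in $p$.

\paragraph{Elimination of $t$.} At the marginal point let $\psi=zm-s-nm^2$. By (\ref{stein}), $\av{\psi f}=\av{mf'}$. Together with (\ref{zms}) this gives
\[
\av\psi=0,\qquad\av{\psi m^2}=2\av{m^2s}>0,\qquad\av{\psi^2}=2/\beta^2-n\av{m^2s}.
\]
Therefore $v=\min_a\Var(zm-am^2)$ satisfies $0<v<2/\beta^2$. The Hessian of a Legendre transform is the inverse covariance, so
\[
S_{tt}=\frac2{\beta^2}-\frac4{\beta^4v}<0 .
\]
Near the marginal point $S(q,\cdot)$ thus has a unique maximizer $T(q)$, analytic in $(p,q)$, and $T(q_*)=0$. On the curve $t=T(q)$ we have $\tau=t$ and $\Phi_\tau=\Phi_C=0$. Let $\hat S(q)$, $X(q)$ and $Y(q)$ be the values of $S$, $x$ and $\Delta(0)$ on this curve. The first row of (\ref{ward}) gives $C=(1-a_1)t/a_2$. The second row then gives
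\begin{equation}
\hat S'(q)=-\tfrac12\,T(q)\,Y(q).\label{factor}
\end{equation}

We need another expression for $Y$. On the curve, (\ref{stein}) with $f=ms$ and $f=zs$ reads
\[
a_1=1-X-(2-n)a_2+\omega_1,\qquad a_3=-(2-n)a_1+\omega_2,
\]
where $\omega_1=\beta^2\av{s^2(tzm+Cm^2)}$ and $\omega_2=\beta^2\av{s^2(t(z^2-\sigma^{-2})+Czm)}$. Hence
\begin{equation}
Y=\Big(2-n+\frac{X-\omega_1}{a_2}\Big)(X-\omega_1)-\omega_2 .\label{Y}
\end{equation}
In particular $Y(q_*)\sim(2-n)x_*$.

\paragraph{The tangent at the marginal point.} Vary $(\sigma^2,\tau,C)$ in the direction $\big(1,\,1-n,\,(1-n)(2-n)\big)$. The derivative of $\int f\,\gamma_{\sigma^2}(y-h-\tau m)\cosh^ny\;e^{Cm^2/2}dy$ is the integral of $\gamma_{\sigma^2}(y-h)$ against
\begin{multline*}
\tfrac12(f\cosh^ny)''+(1-n)(mf\cosh^ny)'+\tfrac12(1-n)(2-n)m^2f\cosh^ny\\
=\big[\tfrac12f''+mf'+(1-\tfrac n2)f\big]\cosh^ny .
\end{multline*}
So the derivative of $\av f$ is $\av{f''/2+mf'}$. For $f=m^2$ it is $\av{s^2}=\beta^{-2}$, which is also the derivative of $q$. Thus $\Phi_C$ vanishes to first order. So does $\Phi_\tau$, by the first row of (\ref{ward}) and $1-a_1=(2-n)a_2$.

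The Hessian of $\Phi$ in $(\tau,C)$ has determinant $\Var(m^2)(v-2/\beta^2)/4\ne0$. The chosen direction is therefore the tangent to our curve. For $f=s^2$ the derivative of $\av f$ is $-2(w_1-w_2)$. By (\ref{Gam}), the derivative of $(2-n)\omega_1+\omega_2$ is $\Gamma$ times that of $t$. With (\ref{Y}) we obtain, at $(p_0,q_0)$,
\begin{equation}
\begin{gathered}
T'=(1-n)\beta^2,\qquad X'=2\beta^4w_1(1-\lambda),\\
Y'=(2-n)X'-\Gamma T'=\beta^4w_1g .
\end{gathered}\label{slopes}
\end{equation}
All three are positive by Lemma \ref{lineq}.

It follows that $Y$ has a unique zero $q_B$ near $q_0$, and that
\begin{equation}
q_B-q_*\sim-\frac{(2-n)\,x_*}{\beta^4w_1g},\qquad X(q_B)\sim-\frac{(1-n)(2\lambda-n)}g\,x_* .\label{qB}
\end{equation}
For the second relation we used $g-2(2-n)(1-\lambda)=-(1-n)(2\lambda-n)$. Integration of (\ref{factor}) gives
\begin{equation}
\hat S(q_B)-\hat S(q_*)\sim\tfrac1{12}\,T'Y'\,(q_B-q_*)^3,\qquad\hat S(q_*)=P(q_*).\label{gain}
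\end{equation}
Let $q_-<q_+$ be the two numbers $q_*,q_B$ in increasing order, and define $\rho_p=\rho_{q_+,T(q_+)}$. Then $q_+=q_*$ if $x_*>0$, and $q_+=q_B$ if $x_*<0$. In both cases $x_p=X(q_+)>0$ and $X(q_-)\le-c|x_*|$. In view of (\ref{slopes})--(\ref{gain}), it remains to show that $\Sigma=\hat S(q_+)$ and that $\rho_p$ is the typical law.

\paragraph{The maximum.} By (\ref{factor}), $\hat S$ increases on $[q_-,q_+]$ and decreases on either side. The values to the left of $q_-$ have to be excluded by Plefka's condition. Write $x^-=\max(-x,0)$ and
\[
\tilde S(q,t)=S(q,t)-\beta^{-4}\big(x(\rho_{q,t})^-\big)^2 .
\]
We claim that $(q_+,T(q_+))$ is the only maximizer of $\tilde S$ on $\overline U$. With constants independent of $p$, we have
\[
S(q,t)\le\hat S(q)-c\,(t-T(q))^2,\qquad|x(\rho_{q,t})-X(q)|\le K|t-T(q)| .
\]
The first bound settles the range $q\ge q_-$. The two together give $\tilde S\le\hat S-c(X^-)^2$. For $q\le q_-$ put $L=|x_*|+q_--q$. Then $X(q)\le-cL$, while (\ref{factor}) gives $\hat S(q)\le\hat S(q_-)+KL^3$. If $U$ is small and $p$ is close to $p_0$, then $L$ is small, and so $\tilde S\le\hat S(q_-)<\hat S(q_+)$. This proves the claim.

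\paragraph{The count.} If $(q,t)$ is within $\delta$ of $(q',t')$, then
\begin{equation}
|\log\rho_{q,t}(y)-\log\rho_{q',t'}(y)|\le K\delta(1+y^2).\label{freeze}
\end{equation}
Let $\delta$ be small, and let $\Omega$ be a set of admissible $m$ with order parameters within $\delta$ of $(q',t')$. Let $\mathcal B$ be any event depending on $(m,J)$. We apply the Cauchy--Schwarz inequality in (\ref{KR}), once in $J$ and once in $y$. By Lemma \ref{ldet} and (\ref{freeze}), the solutions in $\Omega$ for which $\mathcal B$ occurs contribute to $\E Z$ at most
\begin{equation}
e^{N(S(q',t')+K\delta+o(1))}\;\rho_{q',t'}^{\otimes N}(\Omega)^{1/2}\;\sup_{m\in\Omega}\mathbb P_m(\mathcal B)^{1/2}.\label{upper}
\end{equation}
Since $x>0$ on $\Omega$, Hoeffding's inequality bounds the middle factor by $\exp[-N\beta^{-4}(x(\rho_{q',t'})^-)^2]$. A finite covering now shows that any closed subset of $\overline U$ contributes at an exponential rate at most the maximum of $\tilde S$ on it. In particular $\limsup N^{-1}\log\E Z\le\hat S(q_+)$.

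For the lower bound take $q'$ slightly larger than $q_+$, and $t'=T(q')$. Then $X(q')>\xi$ and $Y(q')>0$. Along a sequence regular for $\rho_{q',t'}$, (\ref{lim}) gives $A_\perp>E$ and $\Theta(E)>0$ for some fixed $E>0$ and all large $N$. Hence $A>E$.

By the law of large numbers, a sample from $\rho_{q',t'}^{\otimes N}$ has, with probability tending to one, empirical law and order parameters close to those of $\rho_{q',t'}$, and $\av{y^2}\le K$. For such $m$, Lemmas \ref{lres} and \ref{ldet} give $\E_m|\det A|\ge\frac12\mathcal D(m)e^{-\delta N}$, where $\delta>0$ is arbitrarily small. Now (\ref{KR}) and (\ref{freeze}) give $\liminf N^{-1}\log\E Z\ge\hat S(q')$. Letting $q'\downarrow q_+$, we get $\Sigma=\hat S(q_+)$.

Since the maximizer is unique, the order parameters of typical solutions tend to it. We apply (\ref{upper}) once more, at the maximizer. A given deviation of the empirical mean of a bounded function from its mean under $\rho_p$ makes the middle factor exponentially small, at a rate independent of $\delta$. So the empirical law tends to $\rho_p$. Theorem \ref{th1} is proved.\qed

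\medskip
The last factor in (\ref{upper}) shows in the same way that the conclusions of Lemma \ref{lres} are typical. Therefore \emph{every limit that holds along all sequences regular for $\rho_p$ holds for typical solutions.}

\section{The Isolated Eigenvector}
\label{sec:vec}

We now turn to the soft modes. Let $E_1\le E_2\le\dots$ be the eigenvalues of $A$, with orthonormal eigenvectors $e_k$. Let $\tilde E_k$ and $\tilde e_k$ be those of $B$. The band edge $E_b$ is computed with $\rho_p$. In the next theorem the arrows are limits as $N\to\infty$ for typical solutions, and $o(1)$ refers to the subsequent limit $p\to p_0$.

\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1} we have $E_b\sim x_p^2/(4\beta^2w_1)$, and the following hold.

(a) If $x_*<0$, then $E_1\to0$, $E_2\to E_b$ and $(\hat m\cdot e_1)^2\to(1+o(1))\,x_p/(\sigma^2\Gamma)$. If $x_*>0$, then $E_1\to E_b$.

(b) If $x_*<0$, then $\tilde E_k\to E_b$ and $\tilde e_k\cdot e_1\to0$ for each fixed $k$. For bounded continuous $f$,
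\[
\sum_kf(\tilde E_k/E_b)\,(\tilde e_k\cdot e_1)^2\to\frac2\pi\int_1^\infty f(\eps)\frac{\sqrt{\eps-1}}{\eps^2}\,d\eps+o(1).
\]

(c) Let $\nu=x_p^3/(8\pi\beta^6w_1^2)$. Put $\kappa=-1$ if $x_*<0$, and $\kappa=(4-n-2\lambda)/(2\lambda-n)$ if $x_*>0$. For continuous $f$ of compact support,
\[
\frac1{N\nu}\sum_kf(E_k/E_b)\to\int_1^\infty f(\eps)\sqrt{\eps-1}\,d\eps+o(1),
\]
and
\begin{multline*}
\frac1{N\nu}\sum_kf(E_k/E_b)\,E_k\,(m\cdot e_k)^2\\
\to\frac1{2\lambda-n}\int_1^\infty f(\eps)\,\frac{\eps\,\sqrt{\eps-1}}{\eps-1+\kappa^2}\,d\eps+o(1).
\end{multline*}
\end{theorem}

On the BM solution $\kappa^2=1$, so the two integrals in (c) coincide. This is the equipartition law: the mean of $E_k(m\cdot e_k)^2$ is $1/(2\lambda-n)$ throughout the bottom of the band. For a uniformly random vector of the same length as $m$, the mean square projection would be $q$ on every mode. On the SUSY side the same law sets in for large $\eps$.

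\begin{proof}
We work along a regular sequence. As $p\to p_0$ we have $x_p\to0$, and (\ref{calE}) gives
\begin{equation}
|\eta_b|\sim\frac{x_p}{2\beta^2w_1},\qquad E_b\sim\beta^2w_1\eta_b^2,\qquad\frac{\eta(E_b\eps)}{|\eta_b|}=\sqrt{1-\eps}-1+o(1)\label{scale}
\end{equation}
for real $\eps\le1$. In particular $\eta_b$ is an interior maximum, so $\eta(E)$ is not analytic at $E_b$. By (\ref{lim}), $E_b$ is then the lowest point of the support of the limiting density of eigenvalues. By interlacing this density is the same for $A_\perp$, $A$ and $B$.

We have $\partial_\eta r_\eta=-r_\eta^2$, and $1-a_1=(2-n)a_2$ at the marginal point. Differentiating $\Delta$ and using (\ref{Gam}), we find $\Delta'(0)=\Gamma$ there. Also $\Delta(0)=Y(q_+)$, which is zero if $x_*<0$ and is $\sim(2-n)x_p$ if $x_*>0$. Since $\Gamma|\eta_b|\sim(2\lambda-n)x_p/2$, in both cases
\begin{equation}
\Delta(\eta(E_b\eps))=\Gamma|\eta_b|\big(\kappa+\sqrt{1-\eps}+o(1)\big),\qquad\eps\le1 .\label{Dscale}
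\end{equation}

(a) Below the spectrum of $A_\perp$ the function $\Theta$ is strictly decreasing. An eigenvalue of $A$ in that range is a zero of $\Theta$, and the squared overlap of its eigenvector with $\hat m$ is $-1/\Theta'$. If $x_*<0$, the limit of $\Theta$ in (\ref{lim}) vanishes at $E=0$. Its slope there is $-\sigma^2\Delta'(0)/x_p$, because $\eta'(0)=-1/x_p$. This gives the claims on $E_1$ and $e_1$. Interlacing gives $E_2\to E_b$. If $x_*>0$, then $\kappa>0$ by Lemma \ref{lineq}. By (\ref{Dscale}) at $\eps=1$ the limit of $\Theta$ is positive up to $E_b$, so $E_1\to E_b$.

(b) Since $B=A+2\sigma^2\hat m\hat m^T$, we have $\hat m^T(B-E)^{-1}\hat m=1/(\Theta(E)+2\sigma^2)$, with limit
\[
G(E)=\frac1{\sigma^2\,[\,2+\Delta(\eta(E))\,]}.
\]
By (\ref{Dscale}) and monotonicity, $G$ is positive and bounded on $(-\infty,E_b)$. As in (a), it follows that $\tilde E_k\to E_b$. It also follows that the measure $\mu$ of $G$ has no atom at $E_b$.

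The vector $e_1$ is proportional to $(B-E_1)^{-1}m$. Its spectral measure with respect to $B$ therefore tends weakly to $\mu(dE)/(E^2G'(0))$. This has no atom at $E_b$ either, so $\tilde e_k\cdot e_1\to0$.

In the variable $\eps$, the Stieltjes transform of this probability measure is
\[
\frac{\phi_p(\eps)-\eps\,\phi_p'(0)}{\eps^2\,\phi_p'(0)},\qquad\phi_p(\eps)=\frac{4\sigma^2}{\Gamma|\eta_b|}\big[G(E_b\eps)-G(0)\big].
\]
By (\ref{Dscale}) and (P), $\phi_p$ tends to $1-\sqrt{1-\eps}$ locally uniformly off $[1,\infty)$. So the transform tends to $(1+\sqrt{1-\eps})^{-2}$. This is the Stieltjes transform of the probability density $2\sqrt{\eps-1}/(\pi\eps^2)$ on $\eps>1$.

(c) Let $\chi(E)$ be the first limit in (\ref{lim}). By (\ref{scale}), $\beta^2[\chi(E_b\eps)-\chi(0)]/|\eta_b|$ tends to $1-\sqrt{1-\eps}$, whose measure has density $\sqrt{\eps-1}/\pi$. The first formula follows from (P), since $\nu\sim E_b|\eta_b|/(\pi\beta^2)$.

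The spectral measure of $\hat m$ with respect to $A$ has Stieltjes transform $1/\Theta$. Multiply the limit of $1/\Theta(E_b\eps)$ by $\sigma^2\Gamma|\eta_b|$. By (\ref{Dscale}) the result tends to $1/(\kappa+\sqrt{1-\eps})$ for $\eps<0$. The measure of this function has density $\sqrt{\eps-1}/(\pi(\eps-1+\kappa^2))$ on $\eps>1$, and an atom at zero if $\kappa=-1$. We apply (P) with the test function $\eps f(\eps)$, which vanishes on that atom, and use $|m|^2=Nq$. This gives the second formula, because
\[
\frac{qE_b^2}{\pi\sigma^2\Gamma|\eta_b|}\sim\frac\nu{2\lambda-n}.\qedhere
\]
\end{proof}

For $n=0$ and $x_*>0$ we have $\E Z=e^{o(N)}$. Markov's inequality then turns the theorem into a statement on single samples. With probability at least $1-e^{-cN}$, every admissible solution satisfies (a) and (c) within any given tolerance.

\section{Conclusions}

For the local annealed count, SUSY breaks continuously at every marginal point with $0\le n<1$. The two saddle points are the zeros of the two factors in (\ref{factor}), the order parameter and the fermionic determinant. The inequality $g>0$ places the BM solution at the larger overlap when the replicon is negative. The inequality $\lambda>n/2$ then makes it satisfy Plefka's condition.

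Of the two conclusions of \cite{PR} about the band edge, one holds at these points: the zero mode becomes orthogonal to the magnetization, with a squared cosine linear in $x_p$. The other does not hold if $N\to\infty$ first. The zero mode is then shared among a number of order $Nx_p^3$ of eigenvectors of $B$, with a profile that does not depend on the marginal point. For large $\eps$ the density of eigenvalues grows as $\eps^{1/2}$, while the spectral density of the magnetization decays as $\eps^{-1/2}$. This is the behavior of a rank-one perturbation exactly at the threshold of the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}, and it occurs on both sides without any tuning.

These results suggest that a single eigenvector of the band can carry a finite share of the zero mode only when $x_p$ is at most of order $N^{-1/3}$. We have not studied that window. It also remains open whether the equipartition law holds for the equilibrium states of the spin-glass phase.

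\end{document}
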